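# Hadamard game matrices have every boosting gap curve that the known bounds allow: a classification up to constants in orders $2^k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting the all-ones row of a Hadamard matrix of order $n$ gives the boosting game of Nie, Warmuth, Vishwanathan and Zhang. Wu showed, at $n=16$, that the gap of this game after $t$ columns depends on the Hadamard matrix. We ask which functions of $t$ occur as the gap, and whether the choice of the deleted row matters.

For $t\le n/2$ the gap is known to lie, up to constant factors, between $1/\sqrt t$ and $\min\{1,\sqrt{\log(2n/t)/t}\}$. We prove that for $n=2^k$ every nonincreasing function between these bounds is the gap of one Hadamard matrix for all $t\le n/2$ at once, up to absolute constant factors in the gap and in $t$. The deleted row matters as much as the matrix. If $n=2RM$ with $R$ and $M\ge 2$ powers of 2, then any $R$ curves allowed in order $M$ occur, in the same sense and for $t\le M/2$, at $R$ rows of a single matrix of order $n$. For $t\ge n/2$ there is no such freedom: every row of every Hadamard matrix gives a gap of order $\sqrt{n-t}/n$.

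## 1 Introduction

In the boosting game of Nie, Warmuth, Vishwanathan and Zhang [1], rows are examples and columns are hypotheses. The gap at step $t$ is the amount of game value lost by keeping only the best $t$ columns. It bounds the progress of any boosting algorithm from below. The games of [1] come from a Hadamard matrix with one row deleted, and their Conjecture 2 says that these games have the largest gaps.

Wu [2] refuted this for the Sylvester matrix. At $(n,t)=(16,6)$ that matrix has gap $1/3$, and another Hadamard matrix has gap $3/7$. Remark 1 of [2] reports a computation over all five Hadamard matrices of order 16 and all choices of the deleted row. Only these two values appear, and the row never matters. This suggests two questions. Which curves $t\mapsto\text{gap}$ do Hadamard matrices produce? Does the curve belong to the matrix, or to the row?

**Prior work.** The lower bound $1/\sqrt{2t}$ for $t\le n/2$ is from [1]. The same bound appears in work on the approximate Carathéodory problem [3, 4]. Grønlund, Larsen and Mathiasen [5] proved the upper bound $O(\sqrt{\log(2n/t)/t})$ for all games with at most $n$ examples. Extending Klein and Young [6], they also showed that some games attain it, without requiring these games to be Hadamard. We know of no earlier work that prescribes the gap curve of a Hadamard matrix, or that shows a dependence on the row. The form of our first question follows the theorem of Greenbaum, Pták and Strakoš on convergence curves of GMRES [7].

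**Result.** Up to constants, monotonicity and the two known bounds are the only constraints on the curve for $n=2^k$ and $t\le n/2$ (Theorem 1). The curve can therefore move back and forth between the two bounds. Many rows of one matrix can be given unrelated curves, on a range of $t$ that shrinks with the number of rows (Theorem 4). In particular, one row can follow the lower bound and another the upper bound for all $t\le n/2$ (Corollary 5). For $t\ge n/2$ all Hadamard matrices have the same curve up to a constant factor (Theorem 6). Theorems 1 and 6 together describe the curves for all $1\le t\le n$.

## 2 Definitions and the question

Logarithms are to base 2, and $S^n$ is the probability simplex. A vector is *$t$-sparse* if it has at most $t$ nonzero entries.

Let $H$ be a Hadamard matrix of order $n\ge2$ and let $r$ be a row. Change column signs so that row $r$ is all $+1$, delete it, and call the result $\hat H$. The game $\left[\begin{smallmatrix}\hat H\\-\hat H\end{smallmatrix}\right]$ has value 0, so its gap at step $t$ is

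$$g(H,r,t)=\min\{\|\hat Hw\|_\infty : w\in S^n \text{ is } t\text{-sparse}\}.$$

**The known bounds.** For $w\in S^n$, orthogonality gives

$$n\|w\|_2^2\le 1+(n-1)\|\hat Hw\|_\infty^2. \tag{1}$$

A $t$-sparse $w\in S^n$ has $\|w\|_2^2\ge1/t$, which gives the left side of

$$\sqrt{\frac{n-t}{t(n-1)}}\ \le\ g(H,r,t)\ \le\ C\,\Psi_n(t),\qquad \Psi_n(t):=\min\Big\{1,\sqrt{\frac{\log(2n/t)}{t}}\Big\}. \tag{2}$$

Here $C$ is an absolute constant. The right side follows from [5, Theorem 2.2 and the remark on non-negativity]. That result says that if $U$ has at most $n$ rows and entries in $[-1,1]$, then every probability vector $w$ has a $t$-sparse probability vector $w'$ with $\|Uw-Uw'\|_\infty=O(\sqrt{\log(2+n/t)/t})$.

**Admissible curves.** A nonincreasing function $f$ on $[1,n]$ is *$n$-admissible* if $t^{-1/2}\le f(t)\le\Psi_n(t)$ throughout. We extend it by $f(t)=1$ for $t<1$ and $f(t)=f(n)$ for $t>n$.

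By (2), every gap curve agrees for $t\le n/2$, up to a constant factor, with the admissible function $\min\{\Psi_n(t),\max\{t^{-1/2},g(H,r,\lceil t\rceil)\}\}$. The question is whether the converse holds.

## 3 The construction

Fix $n=2^k$ and an $n$-admissible $f$. We plant a chain of column sets on which the gap is about $f$. Random permutations that preserve this chain then make every sparse vector far from the chain a poor choice.

**Words.** For $0\le j\le\ell$, let $V_j\subseteq\{0,1\}^\ell$ be the set of words that are zero after position $j$. Let $u_j$ be the uniform probability vector on $V_j$. The length $\ell$ will be clear from the context. The *cells* are $V_1$ and the sets $V_j\setminus V_{j-1}$ for $2\le j\le\ell$. Let $G_\ell$ be the group of permutations of $\{0,1\}^\ell$ that preserve every cell. The group $G_0$ is trivial.

**The factors.** Let $T=\mathbf 1\mathbf 1^\top-2I$ be the Hadamard matrix of order 4 with row sums 2, and let $H_2=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. For $0\le2h\le\ell$ put

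$$F_{\ell,h}=T^{\otimes h}\otimes H_2^{\otimes(\ell-2h)},$$

with columns indexed by $\{0,1\}^\ell$. The vector $u_j$ is a Kronecker product of probability vectors. Each factor $T$ that lies within the first $j$ positions contributes $1/2$ to $\|F_{\ell,h}u_j\|_\infty$, and every other factor contributes at most 1. Hence

$$\|F_{\ell,h}u_j\|_\infty\le 2^{-\min\{h,\lfloor j/2\rfloor\}}. \tag{3}$$

**One level.** Let $0\le\ell<k$. Let $h$ be the integer with $f(2^\ell)\le2^{-h}<2f(2^\ell)$. Admissibility gives $0\le 2h\le\ell$. Put

$$m=2\max\{0,\lfloor\ell-k/2\rfloor\},\qquad M=2^m,\qquad N=2^{\ell-m}.$$

Since $m$ is even, $F_{\ell,h}=F'\otimes F''$, where $F'$ and $F''$ are Hadamard matrices of orders $M$ and $N$. Choose $\sigma\in G_\ell$, and choose $\pi_a\in G_m$ for each row $a$ of $F''$.

For $p\in\{0,1\}^\ell$ write $\sigma(p)=(y(p),z(p))$, where $y(p)$ has length $m$. We call $y(p)$ the *block* of $p$. Define

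$$K_\ell[(i,a),p]=F'[i,\pi_a(y(p))]\;F''[a,z(p)].$$

Up to the order of the columns, this is the generalized Kronecker product used by Diţă [8]. It is Hadamard: sum over $z$ for two rows with different $a$, and over $y$ for two rows with the same $a$.

**The matrix.** The columns of $H$ are the words $x\in\{0,1\}^k$, and row 0 is all $+1$. For each $0\le\ell<k$ there are $2^\ell$ rows of *level* $\ell$, namely

$$x\ \mapsto\ (-1)^{x_{\ell+1}}K_\ell[(i,a),\,x_1\cdots x_\ell].$$

Summing over $x_{\ell+1}$ shows that these rows are orthogonal to row 0 and to all lower levels. So $H$ is a Hadamard matrix for every choice of the permutations. We choose all permutations, at all levels, uniformly and independently.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $n=2^k\ge2$ and every $n$-admissible $f$, some choice of the permutations gives a Hadamard matrix $H$ of order $n$ with*

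$$c\,f(8t)\ \le\ g(H,0,t)\ \le\ 2f(t/2)\qquad\text{for all integers }1\le t\le n/2.$$

We first record what the permutations cannot change.

**Lemma 2.** *For every choice of the permutations:*

*(a) $\|K_\ell u_j\|_\infty\le2f(2^j)$ for $1\le j\le\ell$;*

*(b) $\|K_\ell D\|_\infty\ge f(2^\ell)\,|\mathbf 1^\top D|$ for every real vector $D$.*

*Proof.* Let $1\le j\le \ell$. The permutation $\sigma$ fixes $u_j$. Moreover $u_j=u'\otimes u''$, where $u'$ is uniform on $V_{\min\{j,m\}}\subseteq\{0,1\}^m$, and every $\pi_a$ fixes $u'$. Thus $K_\ell u_j=F_{\ell,h}u_j$. Part (a) follows from (3), because $2^{-h}<2f(2^\ell)\le2f(2^j)$ and $2^{-\lfloor j/2\rfloor}\le\sqrt2\,f(2^j)$.

Part (b) is trivial for $\ell=0$. Otherwise the case $j=\ell$ gives $K_\ell\mathbf 1=F_{\ell,h}\mathbf 1=2^{\ell-h}\mathbf 1_E$, where $E$ is a set of $4^h$ rows. Multiplying by $K_\ell^\top$ gives $K_\ell^\top\mathbf 1_E=2^h\mathbf 1$. So $\mathbf 1_E$ is a dual certificate, as in [2, Lemma 2]:

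$$4^h\|K_\ell D\|_\infty\ge|\mathbf 1_E^\top K_\ell D|=2^h|\mathbf 1^\top D|.\qquad\square$$

For $w\in S^n$ and $p\in\{0,1\}^\ell$, let $W_\ell(p)$ be the total weight of the words with prefix $p$. Put $D_\ell(p)=W_{\ell+1}(p0)-W_{\ell+1}(p1)$. The part of $\hat Hw$ at level $\ell$ is then $K_\ell D_\ell$.

**The upper bound.** Take $w=u_j$ with $1\le j\le k$. Then $D_\ell=0$ for $\ell<j$, and $D_\ell=u_j$ for $\ell\ge j$. Lemma 2(a) gives

$$\|\hat Hu_j\|_\infty\le2f(2^j). \tag{4}$$

For $t\ge2$, choose $j$ with $2^j\le t<2^{j+1}$. For $t=1$, use $g\le1$.

**Diffuse vectors.** For a given $t$ put

$$L=\log(n/t),\qquad \psi=\min\{1,\sqrt{L/t}\},\qquad b=\lceil\log t\rceil+3,\qquad \beta=1/300.$$

Then $4t\le2^{b-1}<8t$.

Let $L_0$ be a large absolute constant. If $1\le L<L_0$, then (2) already gives $g(H,0,t)\ge1/\sqrt{2t}\ge f(t)/\sqrt{2(L_0+1)}$. So assume $L\ge L_0$. Every estimate below that needs $L$ to be large is uniform in $t$, $k$ and $f$. Note that $\psi\ge t^{-1/2}$ and $f(8t)\le\sqrt2\,\psi$.

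Let $\mathcal L$ be the set of levels with $L/6\le k-\ell\le L/4$. Then $L/13\le|\mathcal L|\le L$. At each of these levels $m\in\{2\ell-k,\,2\ell-k-1\}$, so

$$t\,2^{L/2-1}\le M\le n2^{-L/3},\qquad N\ge2^{L/6},\qquad b\le m. \tag{5}$$

Call $w\in S^n$ *$t$-diffuse* if it is $t$-sparse, gives weight at least $1/5$ to the words with $x_b=1$, and satisfies $\|W_\ell\|_2\le\beta\sqrt{L/t}$ for all $\ell\in\mathcal L$.

Put $q=\lceil n2^{-3L/10}\rceil$, and let $\Phi(v)$ be the mean of the $q$ largest absolute values of the entries of $v$. This is a norm, and

$$\Phi(v)\le\|v\|_\infty,\qquad\Phi(v)\le\|v\|_2/\sqrt q. \tag{6}$$

**Lemma 3.** *There is an absolute constant $c_1>0$ such that, for all sufficiently large $L$ and every fixed $t$-diffuse $w$,*

$$\Pr\big[\Phi(\hat Hw)<c_1\psi/2\big]\le3\cdot2^{-5tL}.$$

We prove this in Section 4.

**The lower bound.** The number of $t$-sparse vectors in $S^n$ whose entries are multiples of $1/n$ is at most $\binom nt\binom{n+t}t\le(2e^2\,4^L)^t\le2^{3tL}$. Also $\sum_{t\ge1}3\cdot2^{-2tL_0}<1$. By Lemma 3 we can therefore fix the permutations so that

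$$\Phi(\hat Hw')\ge c_1\psi/2 \tag{7}$$

for every $t$ with $L\ge L_0$ and every $t$-diffuse $w'$ whose entries are multiples of $1/n$.

Let $w\in S^n$ be $t$-sparse, and put $\epsilon=\|\hat Hw\|_\infty$. There are three cases.

*Case 1: the words with $x_b=1$ have weight at most $1/4$.* Then $\mathbf 1^\top D_{b-1}\ge1/2$. Lemma 2(b) gives $\epsilon\ge f(2^{b-1})/2\ge f(8t)/2$.

*Case 2: $\epsilon\ge(\beta/2)\sqrt{L/t}$.* Then $\epsilon\ge\beta\psi/2$.

*Case 3: neither holds.* Round each entry of $w$ up or down to a multiple of $1/n$, keeping the zeros and the sum. The result $w'$ is $t$-sparse, and

$$\|w-w'\|_1\le2^{-L},\qquad\|w-w'\|_2\le2^{-L}/\sqrt t.$$

So $w'$ gives weight at least $1/5$ to the words with $x_b=1$.

Row 0 and the levels below $\ell$ form a Hadamard matrix of order $2^\ell$ acting on $W_\ell$. By (1), $\|W_\ell\|_2\le2^{-\ell/2}+\epsilon$. For $\ell\in\mathcal L$ the prefix weights of $w'$ therefore satisfy

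$$\|W'_\ell\|_2\le2^{-\ell/2}+\epsilon+2^{(k-\ell)/2}\|w-w'\|_2\le\epsilon+2/\sqrt t\le\beta\sqrt{L/t}.$$

Thus $w'$ is $t$-diffuse. By (6) and (7),

$$\epsilon\ge\Phi(\hat Hw')-\sqrt{n/q}\,\|w-w'\|_2\ge c_1\psi/2-2^{-0.85L}/\sqrt t\ge c_1\psi/4.$$

In each case $\epsilon\ge c f(8t)$ with $c$ absolute. This proves Theorem 1, given Lemma 3.

**Remark 1** (The lowest curve). Take $f(t)=t^{-1/2}$ and let all permutations be the identity. Then $h=\lfloor\ell/2\rfloor$, and (3) gives $\|\hat Hu_{2j}\|_\infty\le2^{-j}$. This explicit matrix has $g(H,0,t)<2/\sqrt t$ for every $t$. So the bound $1/\sqrt{2t}$ of [1] is tight within a factor $2\sqrt2$ for all $t\le n/2$ at once.

**Remark 2** (The constant in $t$). If $f(t)\le\kappa f(2t)$ for all $t$, then Theorem 1 gives $g(H,0,t)=\Theta_\kappa(f(t))$. For general $f$, some rescaling of $t$ is necessary. Dropping the smallest weight and renormalizing shows that $g(H,r,t-1)\le g(H,r,t)+2/t$, whereas an admissible $f$ can fall from $\Psi_n$ to $t^{-1/2}$ in one step.

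## 4 Proof of Lemma 3

We use Azuma's inequality and two facts about independent uniform signs $\varepsilon_i$.

**Lower tails** (Montgomery-Smith [9]). There is an absolute $C_1\ge1$ such that, for all real vectors $\alpha\ne0$ and all $\tau>0$,

$$\Pr\Big[\sum_i\varepsilon_i\alpha_i>C_1^{-1}\inf_{\alpha=\alpha'+\alpha''}\big(\|\alpha'\|_1+\tau\|\alpha''\|_2\big)\Big]\ge C_1^{-1}e^{-C_1\tau^2}. \tag{8}$$

If $\alpha$ is $t$-sparse, Cauchy–Schwarz shows that the infimum is at least $\min\{1,\tau/\sqrt t\}\|\alpha\|_1$.

**Concentration** (Talagrand; see [10, Corollary 4.10]). If $\varphi$ is convex and $\Lambda$-Lipschitz for the Euclidean norm, and $\mu$ is a median of $\varphi(\varepsilon)$, then for $u>0$

$$\Pr[|\varphi(\varepsilon)-\mu|\ge u]\le4\exp(-u^2/(16\Lambda^2)). \tag{9}$$

Fix a $t$-diffuse $w$. We expose the randomness in three steps. Each step fails with conditional probability at most $2^{-5tL}$.

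**Step 1: a level without cancellation.** Let $P_\ell$ be the support of $W_\ell$, so that $|P_\ell|\le t$. For each $\ell\in\mathcal L$, reveal the values $\sigma(p)$ for $p\in P_\ell$ one at a time, starting with the prefixes in $V_m$. Those prefixes get distinct blocks, because $\sigma$ preserves $V_m$. Call a prefix $p\notin V_m$ an *accident* if its block lies in $V_{b-1}$ or has already occurred at this level.

The cell $\Gamma$ of a prefix $p\notin V_m$ has at least $M$ elements. Each word of length $m$ begins exactly $|\Gamma|/M$ of them. Given the past, $\sigma(p)$ is uniform on at least $|\Gamma|-t\ge|\Gamma|/2$ elements, and fewer than $9t$ blocks cause an accident. By (5), the conditional probability of an accident is at most $18t/M\le36\cdot2^{-L/2}$.

There are at most $tL$ trials in total. So the probability of $20t$ or more accidents is at most

$$\Big(\frac{eL}{20}\cdot36\cdot2^{-L/2}\Big)^{20t}\le2^{-5tL}.$$

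Fix all the permutations $\sigma$, and assume that there are fewer than $20t$ accidents.

Call $p\in P_\ell$ *bad* if it is an accident, or shares its block with another element of $P_\ell$, or has both $p0$ and $p1$ in $P_{\ell+1}$. In a shared block, every prefix but the first is an accident. So the first two conditions account for at most $40t$ prefixes over all levels in $\mathcal L$. The third accounts for at most $\sum_\ell(|P_{\ell+1}|-|P_\ell|)\le t$.

Some level $\ell\in\mathcal L$ therefore has at most $41\cdot13\,t/L=533\,t/L$ bad prefixes. Fix this level. The choice does not depend on the permutations $\pi_a$.

By Cauchy–Schwarz, the bad prefixes have weight at most $\sqrt{533}\,\beta<0.08$. The prefixes with $W_\ell(p)>L/t$ have weight at most $(t/L)\|W_\ell\|_2^2\le\beta^2$. Hence

$$A=\{p\in P_\ell: p\text{ is not bad},\ W_\ell(p)\le L/t,\ p_b=1\}$$

has weight at least $1/10$.

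For $p\in A$ we have $y(p)\notin V_{b-1}$. If $p\in V_m$, this holds because $\sigma$ preserves cells. Otherwise it holds because $p$ is not an accident. So $y(p)$ lies in a cell of size at least $2^{b-1}\ge4t$.

Let $v=K_\ell D_\ell$ and $Y=y(P_\ell)$. Then

$$v_{i,a}=\sum_{y\in Y}F'[i,\pi_a(y)]\,\xi_a(y),\qquad \xi_a(y)=\sum_{p\in P_\ell:\,y(p)=y}F''[a,z(p)]\,D_\ell(p).$$

A prefix $p\in A$ is alone in its block and has only one extension in $P_{\ell+1}$. Therefore

$$|\xi_a(y(p))|=W_\ell(p)\qquad\text{for all }p\in A\text{ and all }a. \tag{10}$$

Since $\Phi(\hat Hw)\ge\Phi(v)$, it remains to bound $\Phi(v)$.

**Step 2: many independent signs.** Split $\{0,1\}^m$ into pairs of words that differ only in the first bit. Each pair lies in a cell. So we can generate $\pi_a$ as $\rho_a\circ\pi'_a$, where $\pi'_a$ is uniform in $G_m$ and $\rho_a$ independently swaps each pair with probability $1/2$.

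For $p\in A$, call $(a,p)$ *free* if the partner of $\pi'_a(y(p))$ is not in $\pi'_a(Y)$. This fails with probability at most $(t-1)/(4t-1)\le1/4$. So

$$Z=\sum_{(a,p)\text{ free}}W_\ell(p)$$

has mean at least $3N/40$.

Reveal the values $\pi'_a(y)$, for all $a$ and all $y\in Y$, one at a time. There are at most $Nt$ of them. The conditional laws after two different outcomes of one step correspond under the transposition of these two outcomes. That transposition affects only the words in at most two pairs, so it changes $Z$ by at most $4L/t$. Azuma's inequality and $N\ge2^{L/6}$ give

$$\Pr[Z<N/20]\le\exp\Big(-\frac{(N/40)^2}{2Nt(4L/t)^2}\Big)=\exp\Big(-\frac{Nt}{51200L^2}\Big)\le2^{-5tL}.$$

Fix the $\pi'_a$, and assume that $Z\ge N/20$.

**Step 3: many large entries.** Each free $(a,p)$ has its own swap in $\rho_a$. Fix all the other swaps. Then

$$v=v^0+\sum_{(a,p)\text{ free}}\varepsilon_{a,p}\,v^{a,p},$$

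where $v^0$ is fixed and the signs $\varepsilon_{a,p}$ are independent and uniform.

The vector $v^{a,p}$ is supported on the rows $(\cdot,a)$. By (10), it equals there $\pm W_\ell(p)$ times half the difference of two columns of $F'$. So it has exactly $M/2$ nonzero entries, each of absolute value $W_\ell(p)$. For fixed $a$ these pairs of columns are disjoint, so all the $v^{a,p}$ are pairwise orthogonal.

By (5) and (6), $\Phi(v)$ is thus a convex function of the signs with Lipschitz constant at most $\sqrt{M/q}\,L/t\le2^{-L/60}L/t$. Let $\mu$ be a median of $\Phi(v)$, and put $c_1=1/(80C_1\sqrt{200C_1})$. Since $\psi^2\ge1/t$, (9) gives

$$\Pr\big[|\Phi(v)-\mu|\ge c_1\psi/4\big]\le4\exp\Big(-\frac{c_1^2\,t\,2^{L/30}}{256L^2}\Big)\le2^{-5tL}. \tag{11}$$

We now locate $\mu$. In each row, the coefficients of the signs form a $t$-sparse vector of $\ell_1$-norm at most 1. The mean of these norms over the $MN=2^\ell$ rows is $Z/(2N)\ge1/40$. So at least $2^\ell/80$ rows have norm at least $1/80$.

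Apply (8) to such a row with $\tau^2=L/(200C_1)$. By symmetry we may apply it in the direction of the sign of $v^0_{i,a}$. We get

$$\Pr[|v_{i,a}|\ge c_1\psi]\ge C_1^{-1}e^{-L/200}\ge2^{-L/100}.$$

Let $\nu$ be the number of entries of $v$ with absolute value at least $c_1\psi$. Then

$$2^\ell\,2^{-L/100}/80\ \le\ \mathbb E\nu\ \le\ q+2^\ell\Pr[\nu\ge q].$$

Since $q/2^\ell\le2^{1-L/20}$, it follows that

$$\Pr[\Phi(v)\ge c_1\psi]\ge\Pr[\nu\ge q]\ge2^{-L/100}/160>2^{-5tL}.$$

By (11), this forces $\mu\ge3c_1\psi/4$. A second use of (11) gives $\Pr[\Phi(v)<c_1\psi/2]\le2^{-5tL}$. Adding the three failure probabilities proves Lemma 3. $\square$

## 5 The deleted row

In this section $M$ denotes an arbitrary power of 2.

**Theorem 4.** *Let $R\ge1$ and $M\ge2$ be powers of 2, and let $f_1,\dots,f_R$ be $M$-admissible. There is a Hadamard matrix $H$ of order $n=2RM$ with distinct rows $r_1,\dots,r_R$ such that*

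$$c\,f_s(8t)\le g(H,r_s,t)\le2f_s(t/4)\qquad(1\le s\le R,\ \ 1\le t\le M/2).$$

*Here $c$ is the constant of Theorem 1.*

*Proof.* Start from the matrix $[1]$ and apply the classical doubling $X\mapsto\left[\begin{smallmatrix}X&X\\-X^\top&X^\top\end{smallmatrix}\right]$. This gives a Hadamard matrix $X$ of order $R$ with $X+X^\top=2I$. The matrix

$$B=\begin{bmatrix}X&X^\top\\X&-X^\top\end{bmatrix}$$

is Hadamard of order $2R$. For $s\le R$ put $d_s=(e_s+e_{R+s})/2$. Row $s$ of $B$ is $+1$ on the support of $d_s$. The first $R$ entries of $Bd_s$ form the unit vector $e_s$, and the others lie in $[-1,1]$.

For $a\le R$, let $H^{(a)}$ be the matrix of order $M$ that Theorem 1 gives for $f_a$. For $R<a\le2R$, let $H^{(a)}=F_{\ell,\lfloor\ell/2\rfloor}$ with $\ell=\log M$. Define

$$H[(i,a),(x,z)]=H^{(a)}[i,x]\,B[a,z].$$

This is a Hadamard matrix, for the same reason as $K_\ell$. Let $r_s=(0,s)$. Making this row all $+1$ multiplies column $(x,z)$ by $B[s,z]$.

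For the lower bound, let $w\in S^n$ be $t$-sparse. Its marginal $\bar w(x)=\sum_zw(x,z)$ is a $t$-sparse vector in $S^M$. After the sign changes, the rows $(\cdot,s)$ applied to $w$ give $H^{(s)}\bar w$. Hence $g(H,r_s,t)\ge g(H^{(s)},0,t)\ge cf_s(8t)$.

For the upper bound we may assume $t\ge4$. Choose $j\ge1$ with $2^{j+1}\le t<2^{j+2}$, and take the $t$-sparse vector $w=u_j\otimes d_s$. No column in its support changes sign. The rows $(\cdot,a)$ give $(Bd_s)_a\,H^{(a)}u_j$.

- For $a\le R$ with $a\ne s$, this is zero.
- For $a=s$, its entries outside row $r_s$ have absolute value at most $2f_s(2^j)$, by (4).
- For $a>R$, its entries have absolute value at most $2^{-\lfloor j/2\rfloor}\le2f_s(2^j)$, by (3).

Finally, $f_s(2^j)\le f_s(t/4)$. $\square$

If $Rt\le n^{1-\eta}$ with $\eta>0$ and $t\le M$, then $\Psi_M(t)\ge\sqrt{\eta/2}\,\Psi_n(t)$. In that range the restriction to $M$-admissible curves costs only a constant that depends on $\eta$.

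**Corollary 5.** *For every $n=2^k\ge8$, some Hadamard matrix of order $n$ has two rows with*

$$g(H,r_1,t)=\Theta(t^{-1/2}),\qquad g(H,r_2,t)=\Theta(\Psi_n(t))\qquad\text{for all }1\le t\le n/2.$$

*The implied constants are absolute.*

*Proof.* Take $R=2$, $f_1(t)=t^{-1/2}$ and $f_2=\Psi_{n/4}$. For $t\le n/32$ we have $\Psi_{n/4}(8t)=\Theta(\Psi_n(t))$, so Theorem 4 and (2) give both claims. For $n/32<t\le n/2$, the two sides of (2) have the same order. $\square$

By (2), no two Hadamard games of order $n$ can be further apart, up to a constant factor.

**Remark 3** (A small case). The row already matters at $(n,t)=(32,4)$. In the Sylvester matrix, negate the entries of rows $0,1,2,3$ in all columns congruent to 3 modulo 4. This switches a closed quadruple [11], so the result is Hadamard.

If a changed row is deleted, uniform weights on columns $0,1,2,3$ show that the gap is at most $1/2$. Now delete an unchanged row $r$, and take any four columns. The Sylvester rows that agree there with row $r$, up to an overall sign, form an affine subspace of $\mathbb F_2^5$ with at least four elements. It contains $r$, so at most half of it lies in the subspace $\{0,1,2,3\}$. It therefore contains a second unchanged row, and the gap is 1.

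## 6 More than half of the columns

For $n/2\le t\le3n/4$, the bounds (2) give $g(H,r,t)=\Theta(n^{-1/2})$. As $t$ approaches $n$ the two bounds separate, and the lower one is always the truth.

**Theorem 6.** *For every Hadamard matrix $H$ of any order $n$, every row $r$ and every integer $1\le s\le n/4$,*

$$\frac{\sqrt s}{n}\ \le\ g(H,r,n-s)\ \le\ \frac{12\sqrt s}{n}.$$

The proof finds a partial colouring by optimizing over a polytope, as Eldan and Singh do with a random linear objective [12]. Our objective is an indefinite quadratic form, which keeps the optimal vector short.

*Proof.* The lower bound follows from (2). For the upper bound, make row $r$ all $+1$. Let $P$ be the projection onto the first $4s$ coordinates. Let $x$ maximize

$$Q(x)=\|Px\|_2^2-\tfrac14\|x\|_2^2$$

subject to $\mathbf 1^\top x=0$, $\|x\|_\infty\le1$ and $\|\hat Hx\|_\infty\le12\sqrt s$.

Since $Q(x)\ge Q(0)=0$, we have $\|x\|_2^2\le16s$, and so $\|Hx\|_2^2\le16sn$. At most $n/9$ rows of $\hat H$ are therefore tight. Together with row $r$, they make at most $\lfloor n/9\rfloor+1\le n/4$ rows of $H$.

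Let $z$ be the number of coordinates with $|x_i|=1$. Let $\Pi$ be the orthogonal projection onto the vectors that vanish at these coordinates and are orthogonal to the rows just counted.

For $v$ in the range of $\Pi$, both $x+\delta v$ and $x-\delta v$ are feasible for small $\delta$. Maximality gives $Q(v)\le0$. So $\Pi P\Pi$ has eigenvalues at most $1/4$. Its rank is at most $4s$, and hence $\operatorname{tr}(\Pi P)\le s$.

The projection $I-\Pi$ is the sum of the projections onto the counted rows and one further projection of rank at most $z$. Each row has entries $\pm1$, so it contributes exactly $4s/n$ to $\operatorname{tr}((I-\Pi)P)$. Therefore

$$4s=\operatorname{tr}P\le s+\frac n4\cdot\frac{4s}n+z,$$

and $z\ge2s$. After replacing $x$ by $-x$ if necessary, at least $s$ coordinates equal 1. Then $w=(\mathbf 1-x)/n$ lies in $S^n$, is $(n-s)$-sparse, and has $\|\hat Hw\|_\infty\le12\sqrt s/n$. $\square$

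## 7 Limits

- Theorems 1 and 4 concern orders that are powers of 2, and they hold up to constants. We did not compute $c$. They say nothing about exact comparisons such as Conjecture 2 of [1].
- For general $f$ the matrix is obtained by a random choice. Remark 1 gives an explicit matrix only for the lowest curve.
- Theorem 4 controls $n/(2M)$ rows for $t\le M/2$. We do not know whether the curves of all $n$ rows can be prescribed independently.
- The gap refers to the best $t$ columns. We do not claim that a particular boosting algorithm finds them.
- The proofs use no computer calculation and have not been formalized.
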